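# A Nearly Tight ETH Lower Bound for Evaluating PermuRank's Objective Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

One approach to learning to rank minimizes an upper bound on the loss defined by an evaluation measure. The type two bounds of Xu et al. take a maximum or a sum over pairs of permutations of the $n$ documents of a query. We ask how far the factorial cost of enumerating these pairs can be reduced. We consider high-precision evaluation with binary labels, for Mean Average Precision (MAP) and for untruncated Normalized Discounted Cumulative Gain (NDCG).

Six of the ten type two bounds can be evaluated in time $2^n$, up to polynomial factors. The other four include the objective of PermuRank. Under the Exponential Time Hypothesis (ETH), they cannot be evaluated in time $2^{o(n\log n/2^{\log^* n})}$ on scores of $O(n\log n)$ bits. If nondeterministic linear time has no subexponential simulation, time $(n!)^{o(1)}$ is also impossible, so enumeration is optimal up to the constant in the exponent. For MAP, the same lower bounds hold for finding the approximate direction of an exact minimizer of PermuRank's objective, with four queries and two features. They also hold for deciding whether a permutation satisfies one linear equation.

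*Key words:* Learning to rank, Evaluation measures, PermuRank, Exponential Time Hypothesis

## 1. Introduction

In learning to rank for Information Retrieval, a model is fitted to queries with labeled documents and then used to order the documents of new queries. Its quality is reported in measures such as MAP and NDCG. These measures are discontinuous in the parameters of the model, so training usually works with an upper bound on the corresponding loss.

Xu, Li, Liu, Peng, Lu and Ma [16] divide such bounds into two types. A type two bound assigns a penalty to each pair of a perfect and an imperfect permutation, and takes the maximum or the sum of the penalties. Their five penalties give ten bounds. SVM$^{map}$ [17] minimizes one of the maxima. PermuRank is designed for one of the sums, Equation (7) of [16], which we call *PermuRank's objective*.

Because there are $n!$ permutations, PermuRank replaces the full sum by a sum over working sets. The number of terms, however, is not a lower bound on running time. The maximum in SVM$^{map}$ is found in polynomial time, and a permanent needs only about $2^n$ steps. This leaves three questions. (1) Which type two bounds can be evaluated in single-exponential time? (2) How close to optimal is enumeration for the others? (3) Does the difficulty extend to training?

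We answer these questions for binary labels and high-precision computation. Below, $\log^* n$ is the number of times the binary logarithm must be applied to $n$ to obtain a value at most 1.

(1) For MAP and untruncated NDCG, the five maxima and the sum of exponential penalties can be evaluated in time $2^n$. Under ETH, the other four bounds cannot be evaluated in time $C^n$ for any constant $C$.

(2) For those four, ETH rules out time $2^{o(n\log n/2^{\log^* n})}$, while enumeration takes time $2^{O(n\log n)}$. A second hypothesis, on nondeterministic linear time, removes the factor $2^{\log^* n}$. The hard instances have scores of $O(n\log n)$ bits.

(3) For MAP with two features, the same lower bounds hold for deciding whether the exact minimizers of PermuRank's objective point almost along the first axis or almost along the second.

The method also gives these lower bounds for a basic problem: given integers $c_1,\dots,c_n,b$, is there a permutation $\pi$ with $\sum_k c_k\pi(k)=b$?

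Section 2 reviews earlier work and Section 3 fixes notation. Section 4 treats evaluation, and Section 5 treats training and the permutation equation. Section 6 discusses the scope of the results and Section 7 concludes. The appendices contain the proofs.

## 2. Related Work

Work on the cost of type two bounds has concentrated on maxima. Yue et al. [17] find the most violated constraint of SVM$^{map}$ in polynomial time, and Mohapatra et al. [11] give a faster method. Choi et al. [3] study slack rescaling for general structured outputs and prove lower bounds for algorithms restricted to certain oracles. Our bounds apply to all deterministic algorithms.

Sums over permutations have been studied through the permanent. Examples are the #P-hardness of pricing bets on rankings [2] and the VNP-hardness of some monomial symmetric polynomials [4]. Hardness in this sense is compatible with a $2^n$ algorithm, so it does not answer our questions.

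ETH is known to exclude time $2^{o(n\log n)}$ for several problems, including subgraph isomorphism [5] and permutation constraint satisfaction of arity four [9]. The closest result is due to Socała [15]. He proves this bound for deciding whether two weighted complete bipartite graphs, with $n$ vertices in total, have perfect matchings of equal weight. We follow his general plan of storing many Boolean variables in each position of a permutation.

Socała's reduction chooses the weight of each edge separately. A linear ranker offers only the weights $a_k\cdot j$, for document $k$ at position $j$. In addition, a type two bound sees only the difference of two permutations. We know of no earlier superexponential lower bound under either restriction. For comparison, if the entries of $\pi$ are allowed to repeat, the equation $\sum_k c_k\pi(k)=b$ becomes an integer program in $n$ variables, which has a randomized $(\log n)^{O(n)}$ algorithm [13].

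Several of our tools have precedents. Packing values into one ring element by the Chinese Remainder Theorem is standard in homomorphic encryption [14]. Our recursive use of it resembles the concatenation of reverse multiplication-friendly embeddings [1]. Knop et al. [10] reduce the number of equations of an integer program by a logarithmic factor, whereas we must also reduce the number of unknowns. We cut a Turing machine computation into blocks as in [6], and we use the usual recursion over subsets for the upper bound.

## 3. Learning to Rank

Write $[n]=\{1,\dots,n\}$. A query has $n$ documents, of which $r$ are relevant, with $1\le r<n$. A permutation $\pi$ is viewed as the vector of positions $(\pi(1),\dots,\pi(n))$. Its *position set* $A=\{p_1<\dots<p_r\}$ consists of the positions of the relevant documents. It is *perfect* if $A=[r]$.

The losses for MAP and NDCG are, respectively,
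$$\Delta=1-\frac1r\sum_{i=1}^r\frac{i}{p_i},\qquad 
\Delta=1-\frac{\sum_{i=1}^r 1/\log_2(1+p_i)}{\sum_{i=1}^r 1/\log_2(1+i)}.$$
We write $\Delta(\pi)$ or $\Delta(A)$. Both losses vanish on perfect permutations and lie in $[n^{-O(1)},1]$ on all others.

Document $k$ has feature vector $\phi_k$ and score $s_k=w^\top\phi_k$. The query level model of [16] is
$$F(\pi)=\frac{1}{n(n-1)}\sum_{k<l}z_{kl}(s_k-s_l)=\frac{1}{n(n-1)}\sum_k s_k\,(n+1-2\pi(k)),$$
where $z_{kl}=1$ if $\pi(k)<\pi(l)$ and $z_{kl}=-1$ otherwise. We call it the *all-pairs model* and use it unless stated otherwise.

A *pair* $(\rho,\pi)$ consists of a perfect $\rho$ and an imperfect $\pi$. Its *displacement* is $x=\pi-\rho$. With normalized scores $a_k=2s_k/(n(n-1))$, its margin is
$$F(\rho)-F(\pi)=\langle a,x\rangle. \tag{1}$$
Features are normalized in the same way.

The *cross-pair model* of [17] sums only over relevant $k$ and irrelevant $l$, and divides by $r(n-r)$. Equation (1) then holds with $a_k=2s_k/(r(n-r))$ and a different displacement. For relevant $k$, $x_k$ is the number of irrelevant documents above $k$ in $\pi$. For irrelevant $l$, $-x_l$ is the number of relevant documents below $l$.

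The five penalties $\psi(\Delta,z)$ of [16] are listed in Table 1. For one query, each gives two bounds:
$$M_\psi(a)=\max_{(\rho,\pi)}\psi\big(\Delta(\pi),\langle a,x\rangle\big),\qquad 
S_\psi(a)=\sum_{(\rho,\pi)}\psi\big(\Delta(\pi),\langle a,x\rangle\big).$$
PermuRank's objective is $S_{\rm hinge}$, summed over the training queries.

Table 1: The penalties. Here $[z]_+=\max(z,0)$.

| Name | $\psi(\Delta,z)$ |
|---|---|
| 0-1 | $\Delta$ if $z\le0$, and $0$ otherwise |
| Logistic | $\Delta\log_2(1+e^{-z})$ |
| Exponential | $\Delta e^{-z}$ |
| Hinge | $\Delta[1-z]_+$ |
| Additive hinge | $[\Delta-z]_+$ |

To *evaluate* a bound of value $V$ means the following: given the labels, a rational vector $a$ and an integer $t$, output a floating-point number within $2^{-t}\max(1,V)$ of $V$. Exact computation is a special case. "Time $T(n)$" means deterministic time $T(n)$ multiplied by a polynomial in $t$ and the input length. Enumeration evaluates every bound in time $(n!)^2$.

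## 4. Complexity of Type Two Bounds

### 4.1. Upper Bounds

For six of the bounds, enumeration can be avoided.

**Theorem 1.** *For MAP and NDCG, the five bounds $M_\psi$ and the bound $S_{\rm exponential}$ can be evaluated in time $2^n$.*

Appendix A gives the proof.

### 4.2. Lower Bounds

We use two hypotheses, separately.

- **ETH** [7]. For some $\gamma>0$, satisfiability of 3-CNF formulas with $N$ variables cannot be decided in time $2^{\gamma N}$. By the Sparsification Lemma [8], there is then no $2^{o(M)}$ algorithm for formulas with $M$ clauses.
- **The nondeterministic linear time hypothesis (NLTH).** Some language accepted by a nondeterministic multitape Turing machine in $O(N)$ steps, on inputs of length $N$, cannot be decided deterministically in time $2^{o(N)}$.

The second is less standard, and we know of no implication between the two. We call a problem with parameter $n$ *factorially hard* if both of the following hold:

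- under ETH, it cannot be solved in time $2^{o(n\log n/2^{\log^* n})}$;
- under NLTH, it cannot be solved in time $2^{o(n\log n)}$.

**Theorem 2.** *Let the measure be MAP or NDCG, and let $\psi$ be the 0-1, logistic, hinge or additive hinge penalty. Evaluating $S_\psi$ is factorially hard, in both the all-pairs and the cross-pair model. This holds for one query whose normalized scores are integers of $O(n\log n)$ bits, with $t=n^{O(1)}$.*

The proof passes through an intermediate problem. A *table system* is a system of linear equations with integer coefficients whose unknowns are divided into $G$ groups. Each group has a table, which is a subset of $\{0,\dots,K\}$ for a common $K\ge1$. Every unknown must take a value in the table of its group.

The system has *size* $\nu$ if all of the following are at most $\nu$: the number of unknowns, the number of equations, the product $GK$, and the absolute values of all coefficients and right-hand sides.

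The first step stores almost logarithmically many bits in each unknown.

**Theorem 3.**

*(a) A 3-CNF formula with $M$ clauses can be converted in time $2^{o(M)}$ into a table system of size $O(M\,2^{\log^* M}/\log M)$ that is solvable exactly when the formula is satisfiable.*

*(b) Fix a nondeterministic multitape machine that runs in linear time. An input of length $N$ can be converted in time $2^{O(N/\log N)}$ into a list of table systems of size $O(N/\log N)$, such that the input is accepted exactly when some system on the list is solvable.*

Appendix B gives the proof. The second step turns table systems into queries of linear length.

**Theorem 4.** *For each measure, penalty and model in Theorem 2, solvability of a table system of size $\nu$ can be decided in time $2^{O(\nu)}$ with calls to an evaluator of $S_\psi$. Each call has $n=\Theta(\nu)$ documents, integer normalized scores of $O(n\log n)$ bits, and $t=n^{O(1)}$.*

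Appendix C gives the proof. The two steps combine as follows.

*Proof of Theorem 2.* In case (a), take $\nu=\Theta(M2^{\log^*M}/\log M)$. Then $\nu=o(M)$. For $n=\Theta(\nu)$ and large $M$ we have $\log^*n\ge\log^*M-1$, so $n\log n/2^{\log^*n}=O(M)$. An evaluator with time $2^{o(n\log n/2^{\log^*n})}$ would therefore decide satisfiability in time $2^{o(M)}$.

In case (b), take $\nu=\Theta(N/\log N)$. Then $n\log n=O(N)$, and an evaluator with time $2^{o(n\log n)}$ would decide the language in time $2^{o(N)}$. ∎

### 4.3. Summary on Bounds

Table 2 collects the results. Among the sums, only the exponential penalty splits into a factor depending on $\rho$ and a factor for each document and its position in $\pi$. Theorem 1 uses this factorization.

Table 2: Time needed for evaluation, for MAP and NDCG.

| Penalty | Maximum | Sum |
|---|---|---|
| 0-1 | at most $2^n$ | factorially hard |
| Logistic | at most $2^n$ | factorially hard |
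| Exponential | at most $2^n$ | at most $2^n$ |
| Hinge | at most $2^n$ | factorially hard (PermuRank) |
| Additive hinge | at most $2^n$ | factorially hard |

## 5. Consequences for Direct Optimization

### 5.1. Training

A learner might hope to locate a minimizer without evaluating the objective accurately. The next theorem shows that even a coarse description of the minimizer is hard to obtain.

**Theorem 5.** *Fix rationals $\lambda\ge0$ and $0<\varepsilon<1$. Consider PermuRank's objective for MAP, plus $\lambda\|w\|^2$, on four queries with two rational features and at most $n$ documents each. It is factorially hard to distinguish the following two cases:*

1. *every minimizer satisfies $w_2>0$ and $|w_1|\le\varepsilon w_2$;*
2. *every minimizer satisfies $0<w_2\le\varepsilon w_1$.*

*The same holds if the term of each query is divided by its number of perfect permutations.*

Appendix D gives the proof. In the two cases, the trained model puts test documents with features $(1,0)$ and $(0,1)$ in opposite orders. The lower bounds therefore apply to any version of the working set method that is guaranteed to rank as a minimizer of the full objective does.

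### 5.2. Permutations with a Prescribed Score

Asking whether some ranking has a given value of $F$ amounts to solving one linear equation in a permutation.

**Theorem 6.** *Given integers $c_1,\dots,c_n,b$ of $O(n\log n)$ bits, it is factorially hard to decide whether some permutation $\pi$ of $[n]$ satisfies $\sum_kc_k\pi(k)=b$.*

Appendix E gives the proof.

## 6. Discussions

Long scores are necessary for Theorem 2. Suppose that the normalized scores are integers of magnitude at most $U$. For each position set, a recursion over subsets counts the permutations with each value of $\langle a,\pi\rangle$. Every bound can then be evaluated in time $2^{O(n)}U^{O(1)}$.

Theorem 2 also uses polynomially many bits of accuracy, and Theorem 5 concerns exact minimizers. Neither excludes a fast algorithm that approximates the value of the objective within a fixed relative error. Both are worst-case statements, and they are consistent with the small working sets observed in the experiments of [16].

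The proof of Theorem 2 uses little about the measure. The loss must depend only on the position set, vanish on $[r]$, and lie in $[n^{-O(1)},1]$ elsewhere. Truncated measures such as NDCG@$k$ have additional perfect permutations and are not covered.

## 7. Conclusion and Future Work

For binary labels and high-precision evaluation under MAP or NDCG, we have determined, assuming ETH, which of the ten type two bounds have single-exponential algorithms. For the remaining four, including PermuRank's objective, the exponent of enumeration is optimal up to a factor $O(2^{\log^*n})$ under ETH, and up to a constant under NLTH.

We have not removed the factor $2^{\log^*n}$ under ETH. It arises only in Lemma 1, and selectors of width $O(L)$ would remove it. Two further questions are whether the lower bounds hold with a single relevant document, and how quickly the sums can be approximated within a fixed relative error.

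## A. Proof of Theorem 1

**Maxima.** Each penalty is nonincreasing in the margin. For a fixed position set, the margin is least when $\pi$ sorts each relevance class by decreasing score and $\rho$ sorts each class by increasing score. It therefore suffices to examine one pair for each of fewer than $2^n$ position sets.

**The exponential sum.** Since $\Delta$ vanishes on perfect permutations,
$$S_{\rm exponential}(a)=\Big(\sum_{\rho\text{ perfect}}e^{\langle a,\rho\rangle}\Big)\Big(\sum_{\pi}\Delta(\pi)e^{-\langle a,\pi\rangle}\Big).$$
For both measures, $\Delta=\sum_i\ell(i,p_i)$, where $\ell(i,p)\ge0$ is the gain lost by placing the $i$-th relevant document at position $p\ge i$ instead of position $i$.

For a set $U$ of documents, let $r(U)$ be its number of relevant members. Put $\ell_k(U)=\ell(r(U),|U|)$ if $k\in U$ is relevant, and $\ell_k(U)=0$ otherwise. Starting from $P(\emptyset)=1$ and $Q(\emptyset)=0$, compute
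$$P(U)=\sum_{k\in U}e^{-a_k|U|}P(U\setminus k),\qquad 
Q(U)=\sum_{k\in U}e^{-a_k|U|}\big(Q(U\setminus k)+\ell_k(U)P(U\setminus k)\big).$$
By induction, $P(U)$ is the total weight of the orderings of $U$ in the first $|U|$ positions, and $Q(U)$ is the same sum weighted by the accumulated loss. The second factor is thus $Q([n])$. The first factor is given by the recursion for $P$, with $-a$ in place of $a$ and only relevant documents allowed in the first $r$ positions.

This takes $O(n2^n)$ operations, all on nonnegative numbers. Floating-point arithmetic with mantissas and exponents of polynomial length gives the required accuracy. ∎

## B. Proof of Theorem 3

Logarithms are binary. A *selector* with $L$ lanes and width $\beta$ is a pair of nonnegative integer vectors $u,v\in\mathbb Z^L$ with two properties:

- $(\sum_lu_l)(\sum_lv_l)\le2^\beta$;
- for $Z\in\{0,1\}^{L\times L}$, the number $v^\top Zu$ determines the diagonal of $Z$.

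The second property forces all entries of $u$ and $v$ to be positive. A selector lets one linear equation read a different bit from each of $L$ numbers, each of which stores $L$ bits.

**Lemma 1.** *For every $L$, a selector with $L$ lanes and width $\beta=O(L\,2^{\log^*L})$ exists and can be constructed in time $2^{O(\beta)}$.*

*Proof.* By Chebyshev's estimates, there is a constant $\beta_0\ge2$ such that $(2^\beta,\beta^22^\beta]$ contains at least $2^\beta$ primes for every $\beta\ge\beta_0$. The pair $u=v=(1)$ is a selector with one lane and width $\beta_0$.

Suppose that $(u,v)$ has $L$ lanes and width $\beta\ge\max(L,\beta_0)$. Let $1\le q\le2^\beta$ be an integer. Choose distinct primes $p_1,\dots,p_q$ in the interval above, and let $P$ be their product. For $(s,l)\in[q]\times[L]$, let $u'_{(s,l)}\in[0,P)$ be congruent to $u_l$ modulo $p_s$ and to $0$ modulo the other primes. Define $v'$ from $v$ in the same way.

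Let $Z$ be a 0-1 matrix of order $qL$, with diagonal blocks $Z_1,\dots,Z_q$. Then
$$v'^\top Zu'\equiv v^\top Z_su\pmod{p_s},\qquad 0\le v^\top Z_su\le2^\beta<p_s.$$
So $v'^\top Zu'$ determines each $v^\top Z_su$, and hence the diagonal of $Z$.

The product of the coordinate sums of $u'$ and $v'$ is at most $(qLP)^2$. We have $\log(qL)\le2q\log\beta$ and $\log P\le q(\beta+2\log\beta)$. Thus $(u',v')$ is a selector with $L'=qL$ lanes and width $\beta'=2q(\beta+4\log\beta)\ge L'$. In particular,
$$\frac{\beta'}{L'}=2\Big(1+\frac{4\log\beta}{\beta}\Big)\frac\beta L. \tag{2}$$

Iterate this step from the one-lane selector, always taking $q=\lfloor2^\beta\rfloor$. The parameters after $d$ steps satisfy $L_{d+1}\ge2^{L_d}$ and $\beta_{d+1}\ge2\beta_d$. The second inequality makes $\prod_d(1+4\log\beta_d/\beta_d)$ converge, so (2) gives $\beta_d/L_d=O(2^d)$.

For a target $L$, let $d$ be the last index with $L_d\le L$. Then $d\le\log^*L$. Apply one more step with $q=\lceil L/L_d\rceil$, which is allowed because $L<L_{d+1}$. The result has between $L$ and $2L$ lanes and width $O(L2^d)$. Delete the surplus lanes. All the primes can be found by sieving in time $2^{O(\beta)}$. ∎

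**Proof of part (a).** We may assume that each variable occurs at most three times and each clause has at most three literals. The standard replacement of a variable by copies linked in a cycle of implications [12] achieves this with $O(M)$ clauses. We again call the number of clauses $M$, and assume that it is large.

Let $L=3\lfloor\gamma\log M/2^{\log^*M}\rfloor$. For a small constant $\gamma>0$ we have $3^L\le M^{1/4}$, and Lemma 1 gives a selector $(u,v)$ with $K:=\lfloor2^\beta\rfloor\le M^{1/4}$.

Write the clauses in an array with $h=\lceil3M/L\rceil$ rows and $L$ columns, which we identify with the lanes. Each clause receives three consecutive cells of a row, with one literal per cell. Unused cells are empty. For a variable $\xi$, let $\Lambda(\xi)$ be the set of lanes in which it occurs. Then $1\le|\Lambda(\xi)|\le3$, and $\xi$ shares a lane with fewer than $3h$ other variables.

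*Forming classes.* Among the lane sets of the variables not yet placed, choose a maximal family of pairwise disjoint sets. Form a class by taking one such variable for each set of the family. Keep using the same family until one of its sets has no variable left, and then choose a new family.

There are at most $L^3$ lane sets, so at most $L^3$ families are used. By maximality, a variable left over after a class is formed shares a lane with a member of that class. There are therefore at most $3h$ classes.

*Unknowns for classes.* For class $i$, introduce an unknown $y_i$. Its table consists of the numbers
$$\sum_{\xi\text{ in class }i}b_\xi\sum_{l\in\Lambda(\xi)}u_l,\qquad b_\xi\in\{0,1\}. \tag{3}$$
This table depends only on the family of the class. Because the lane sets are disjoint, (3) is the inner product of $u$ with a 0-1 vector. That vector has entry $b_\xi$ in each lane of $\Lambda(\xi)$.

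*Unknowns for rows.* For row $j$, introduce an unknown $z_j$. Its table consists of the numbers $v^\top Zu$ for which the diagonal of $Z\in\{0,1\}^{L\times L}$ satisfies all clauses of the row. Here $Z_{ll}$ is read as the value of the variable in cell $(j,l)$. This table depends only on which cells are empty, positive or negated, so there are at most $3^L$ such tables.

Let $i(j,l)$ be the class of the variable in cell $(j,l)$. Impose the equations
$$z_j=\sum_{l:\ (j,l)\text{ nonempty}}v_l\,y_{i(j,l)},\qquad j\in[h]. \tag{4}$$

*Correctness.* Every truth assignment gives table values $y_i$ through (3), and every choice of table values $y_i$ arises in this way. For a given assignment, the right side of (4) is $v^\top Zu$, where row $l$ of $Z$ is the 0-1 vector of class $i(j,l)$, or zero for an empty cell. The diagonal of $Z$ lists the values of the variables in row $j$ of the array. By the selector property, $v^\top Zu$ belongs to the table of $z_j$ exactly when these values satisfy the clauses of that row. Hence the system is solvable exactly when the formula is satisfiable.

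*Size.* Group the unknowns by their tables. There are at most $4h$ unknowns and $h$ equations, the coefficients are at most $K$, and $GK\le(L^3+3^L)K=O(\sqrt M)$. The size is therefore $O(M/L)$. The tables can be listed in time $2^{O(L^2)}M^{O(1)}=2^{o(M)}$.

**Proof of part (b).** Let the machine have $k$ two-way infinite tapes and one accepting state, and let it idle after halting. Put $\ell=\lceil\gamma\log N\rceil$ for a small constant $\gamma>0$. Cut each tape into segments of $\ell$ cells, and cut time into $h=O(N/\ell)$ phases of $\ell$ steps.

An *itinerary* specifies the segment under each head at the start of each phase. During a phase, a head stays in the window formed by that segment and its two neighbors. There are thus at most $3^{kh}$ itineraries. We build one system for each.

A *record* of a phase lists the state, the offsets of the heads in their windows, and the contents of the $3k$ segments, both at the start and at the end. It has $8k+2$ fields, each an integer in $[0,B)$ with $B=2^{O(\ell)}$. Encode it as one number in base $B$. For small $\gamma$ and large $N$, this number is below $\sqrt N$.

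A record is *valid* if each head starts in its middle segment and some $\ell$ steps of the machine lead from the starting data to the ending data. The valid records form a table that can be computed in polynomial time.

For each phase, introduce one unknown with this table and $8k+2$ unknowns with table $\{0,\dots,B-1\}$. One equation states that the latter are the digits of the former. Given the itinerary, the following conditions are also linear equations:

- The starting state and offsets of a phase equal the ending ones of the previous phase, with the offsets shifted by known multiples of $\ell$. In the first phase they take their initial values.
- The starting content of a segment equals its ending content in the last earlier phase whose window contained it. If there is no such phase, it equals the initial content.
- The last state is accepting.

The solutions describe exactly the accepting computations with the given itinerary. The system has two groups and size $O(h)=O(N/\log N)$. ∎

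## C. Proof of Theorem 4

For $\mu\in\mathbb Z^m$, let $\mathrm{Perm}(\mu)$ be the set of its rearrangements. Let $\delta=(1,\dots,m)$, let $\mathbf 1$ be the all-ones vector, and let $\|\cdot\|$ be the Euclidean norm. For a strictly increasing $A\in\mathbb Z^m$, define
$$D^\pm(A)=\{z\pm u:\ z\in\mathrm{Perm}(A),\ u\in\mathrm{Perm}(\delta)\}.$$
Note that $D^+(A)=D^-(A)+(m+1)\mathbf 1$.

The rearrangement inequality states that $\langle z,u\rangle\le\langle A,\delta\rangle$, with equality only if $z$ and $u$ are ordered alike. It gives
$$x\in D^-(A)\ \Longrightarrow\ \|x\|\ge\|A-\delta\|,\ \text{ with equality only if }x\in\mathrm{Perm}(A-\delta), \tag{5}$$
$$x\in D^+(A)\ \Longrightarrow\ \|x\|\le\|A+\delta\|. \tag{6}$$

**Lemma 2.** *Let $\mu\in\mathbb Z^m$ be nondecreasing. Then $y\in\mathrm{Perm}(\mu)$ if and only if there is a vector $v$ with*
$$y\in D^-(\mu+\delta),\quad y+2v\in D^-(\mu+5\delta),\quad v\in D^+(\delta),\quad y+v\in D^+(\mu+\delta).$$

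*Proof.* The conditions hold for $y=\mu$ and $v=2\delta$, and they are preserved when both vectors are rearranged in the same way.

Conversely, (5), (6) and the parallelogram law give
$$\begin{aligned}\|\mu\|^2+\|\mu+4\delta\|^2&\le\|y\|^2+\|y+2v\|^2=2\|v\|^2+2\|y+v\|^2\\&\le2\|2\delta\|^2+2\|\mu+2\delta\|^2=\|\mu\|^2+\|\mu+4\delta\|^2.\end{aligned}$$
So equality holds in (5) for $y$, and $y\in\mathrm{Perm}(\mu)$. ∎

We first prove the theorem for the all-pairs model.

**Step 1: Fixing the multisets.** Let group $g$ have $m_g\ge1$ unknowns. Enumerate the sorted vector $\mu^g$ of their values, with entries from the table of the group. There are at most $\prod_g\binom{m_g+K}{K}\le2^{2\nu}$ choices in all. For each choice we must decide whether the equations have a solution with $y^g\in\mathrm{Perm}(\mu^g)$ for every $g$.

**Step 2: Passing to blocks.** Apply Lemma 2 to each group, and write each $D^+$ as a translate of $D^-$. Introduce a vector of unknowns for each of the four conditions, and link the four vectors by $2m_g$ linear equations.

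We obtain an equivalent system of $O(\nu)$ equations on $4G$ *blocks*, which we number $b=3,\dots,4G+2$. Block $b$ is a vector $\xi^b$ required to lie in $D^-(A^b)$. Here $A^b$ is strictly increasing with entries in $[\ell_b]$, where $\ell_b=K+5m_g$ for the group $g$ of the block. Add two dummy blocks $b=1,2$ with $A^b=(1)$ and $\ell_b=1$. Then $\sum_b\ell_b\le24\nu+2$.

**Step 3: The query.** Let $n=24\nu+4$, which is even. Create one relevant document for each coordinate of each block. Let $U_b$ be the set of documents of block $b$, with $U_1=\{1\}$ and $U_2=\{2\}$. The remaining $n-r$ documents are irrelevant.

Lay out consecutive windows $\{o_b+1,\dots,o_b+\ell_b\}$ from position $n$ downward, beginning with $b=1$. Lay out consecutive intervals $I_b=\{i_b+1,\dots,i_b+|U_b|\}$ from position 1 upward, again beginning with $b=1$. Put
$$A^*=\bigcup_b\,(o_b+A^b).$$
Position 1 lies in no window, so $A^*\ne[r]$.

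Consider the pairs in which $\pi$ has position set $A^*$. By the rearrangement inequality, applied to $\pi$ and $\rho$ separately, the quantity
$$\sum_b b\sum_{k\in U_b}x_k \tag{7}$$
attains its minimum over these pairs exactly when $\pi(U_b)=o_b+A^b$ and $\rho(U_b)=I_b$ for all $b$. In that case $x_1=n-1$ and $x_2=n-3$. Moreover, the vectors $x|_{U_b}-(o_b-i_b)\mathbf 1$ range independently over the sets $D^-(A^b)$.

Let $\mathcal S$ be the following system in the displacements of the relevant documents:

- (7) equals the minimum just described;
- $x_1=n-1$ and $x_2=n-3$;
- the equations of Step 2 hold with $\xi^b=x|_{U_b}-(o_b-i_b)\mathbf 1$.

For an $r$-element set $A\subseteq[n]$, let $R(A)$ count the ways to map the relevant documents bijectively to $[r]$ by $\rho$ and to $A$ by $\pi$ so that $\mathcal S$ holds. Our task is to decide whether $R(A^*)>0$.

**Step 4: Isolating the position set.** The bound sums over all position sets, so we must separate the contribution of $A^*$. Let $\bar A$ be the increasing vector of positions outside $A$. Put $e=(r+1,\dots,n)$ and $d(A)=\bar A-e$. The vector $d(A)$ is nondecreasing and determines $A$.

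For $A\ne[r]$, let $\mathcal S_A$ consist of $\mathcal S$ and the equations stating that the irrelevant documents have displacement vector $d(A)$. Let $X(A)$ be the sum of $\Delta(\pi)$ over the pairs that satisfy $\mathcal S_A$. Once the position set $A'$ of $\pi$ is fixed, the relevant and irrelevant documents are placed independently. Hence
$$X(A)=\sum_{A'\ne[r]}C(A,A')\,\Delta(A')R(A'), \tag{8}$$
where $C(A,A')$ counts the choices of $z\in\mathrm{Perm}(\bar A')$ and $u\in\mathrm{Perm}(e)$ with $z-u=d(A)$.

We have $C(A,A)\ge1$. If $C(A,A')>0$, then $d(A)\in D^-(\bar A'-r\mathbf 1)$. By (5), $\|d(A)\|\ge\|d(A')\|$, and equality makes $d(A)$ a rearrangement of $d(A')$. Both vectors are nondecreasing, so equality forces $A=A'$. The system (8) is therefore triangular, with positive diagonal, when the sets are ordered by the integer $\|d(A)\|^2\le n^3$.

Each $C(A,A')$ is at most $n!$. It can be computed in time $4^nn^{O(1)}$ by a recursion over the sets of entries of $z$ and $u$ already used. Given all the values $X(A)$, substitution thus yields $\Delta(A^*)R(A^*)$ in time $2^{O(n)}$.

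This number is either $0$ or at least $n^{-O(1)}$. Errors grow by a factor of at most $1+2^nn!$ at each of the at most $n^3$ levels of the order. It therefore suffices to know each $X(A)$, and to round intermediate results, to within $2^{-n^{O(1)}}$.

**Step 5: Reducing to ties.** Put $\kappa=(x_1-x_2)/2$. Multiply the constant term of every equation in $\mathcal S_A$ by $\kappa$, and clear denominators. This gives a homogeneous system. Every pair satisfying $\mathcal S_A$ has $\kappa=1$ and so satisfies the new system.

Conversely, suppose that a pair satisfies the new system.

- We have $x_1=(n-1)\kappa$. Since $2\kappa$ is an integer and $n-1$ is odd, $\kappa$ is an integer.
- Since $|x_1|\le n-1$, we have $|\kappa|\le1$.
- The total displacement of the irrelevant documents is $\kappa$ times the coordinate sum of $d(A)$. Both totals are negative, because $\pi$ is imperfect and $A\ne[r]$. So $\kappa>0$.

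Thus $\kappa=1$, and the pair satisfies $\mathcal S_A$.

Write the new equations as $\langle c_j,x\rangle=0$. There are $O(n)$ of them, with integer coefficients of magnitude $n^{O(1)}$. Choose an integer $B=n^{O(1)}$ exceeding every $|\langle c_j,x\rangle|$ for $x\in[-n,n]^n$, and put $c=\sum_jB^jc_j$. Then $\langle c,x\rangle=0$ holds exactly when all the equations hold. Indeed, otherwise the first nonzero $\langle c_j,x\rangle$ would be divisible by $B$. Therefore
$$X(A)=\mathrm{Tie}(c):=\sum_{(\rho,\pi):\ \langle c,x\rangle=0}\Delta(\pi). \tag{9}$$
The entries of $c$ have $O(n\log n)$ bits, and every pair counted in (9) has $x_1=n-1$.

**Step 6: Reading ties from the bound.** For an integer $\theta\ge1$, put
$$Y(c)=2S_\psi(\theta c)-S_\psi(2\theta c).$$
Recall that $\langle c,x\rangle$ is an integer and that $\Delta\le1$. For the 0-1, hinge and additive hinge penalties, a pair contributes $\Delta(\pi)$ to $Y(c)$ if $\langle c,x\rangle\le0$, and contributes $0$ otherwise. Hence
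$$\mathrm{Tie}(c)=Y(c)+Y(-c)-Y(0).$$

For the logistic penalty, use the identity
$$\log_2(1+e^{-z})=\frac{[-z]_+}{\ln2}+\log_2(1+e^{-|z|}).$$
The first term cancels in $Y(c)$. A pair with margin zero contributes $\Delta(\pi)$, and any other pair contributes at most $3e^{-\theta}$ in absolute value. So $|Y(c)-\mathrm{Tie}(c)|\le3(n!)^2e^{-\theta}$, and some $\theta=n^{O(1)}$ suffices.

All values of $S_\psi$ used here are at most $2^{O(n\log n)}$. Thus $t=n^{O(1)}$ gives the accuracy required in Step 4. The number of calls and the remaining work are $2^{O(\nu)}$. This proves the theorem for the all-pairs model.

**The cross-pair model.** Perform Step 1. Use $r'=2\nu+2$ irrelevant documents, one relevant document for each unknown, and two further relevant documents numbered 1 and 2. Represent an unknown $y$ of group $g$ by the displacement $y+(g-1)(K+1)$, which is less than $r'-1$. Treat documents 2 and 1 as groups $G+1$ and $G+2$, with intended displacements $r'-1$ and $r'$.

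The vectors $\mu^g$ now specify a multiset of displacements for the relevant documents, and hence an imperfect position set $A^*$. Fix the displacements of the irrelevant documents to their values in one permutation with this position set. In this model these values determine the position set. The relevant displacements then range over all rearrangements of the specified multiset.

Require that $\sum_kg(k)x_k$ take its maximum over these rearrangements, where $g(k)$ is the group of relevant document $k$. This gives every group its intended multiset. Add the equations $x_1=r'$ and $x_2=r'-1$, and the equations of the table system.

Homogenize with $\kappa=x_1-x_2$. From $x_1=r'\kappa$ and $0\le x_1\le r'$ we get $\kappa\in\{0,1\}$. The value $\kappa=0$ would make all irrelevant displacements zero, so that $\pi$ would be perfect. Hence $\kappa=1$.

Combining the equations as in Step 5 gives a vector $c$ such that $\mathrm{Tie}(c)\ge n^{-O(1)}$ if the chosen multisets admit a solution, and $\mathrm{Tie}(c)=0$ otherwise. Step 6 applies unchanged. ∎

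## D. Proof of Theorem 5

For an integer vector $c$, define
$$\Gamma(c)=\sum_{(\rho,\pi)}\Delta(\pi)\,[-\langle c,x\rangle]_+.$$
Let $e_1$ be the first unit vector. For the vectors $c$ in (9),
$$\Gamma(nc+e_1)+\Gamma(nc-e_1)-2\Gamma(nc)=(n-1)\,\mathrm{Tie}(c).$$
This holds because a pair with $\langle c,x\rangle\ne0$ has $|n\langle c,x\rangle|>|x_1|$ and cancels, while a tied pair contributes $\Delta(\pi)|x_1|$.

It therefore suffices to compute $\Gamma(c)$, for any integer vector $c$ with entries of $O(n\log n)$ bits, by polynomially many calls to the distinguishing problem on queries of length $O(n)$. Steps 1–5 of Appendix C and the proof of Theorem 2 then give the result.

For MAP, $\Gamma(c)$ is a multiple of $1/Q$, where $Q=r\cdot n!$, and it is at most $2^{O(n\log n)}$. By binary search, we need only compare it with positive odd multiples $\sigma\le2^{O(n\log n)}$ of $1/(2Q)$. We build four queries for one such comparison. Each query uses only one feature, so the objective separates into a function of $w_1$ and a function of $w_2$.

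**The second feature.** Take two queries, each with one relevant and one irrelevant document. Their normalized second features are $(1,0)$ and $(-1/2,0)$, with the relevant document listed first. The part of the objective that depends on $w_2$ is
$$\tfrac12[1-w_2]_++\tfrac12[1+w_2/2]_++\lambda w_2^2.$$
Its unique minimizer is $\omega=\min(1,1/(8\lambda))$, read as $1$ when $\lambda=0$.

**The first feature.** Choose an integer $T=O(Q)$ with $T>\max\big(1/(\varepsilon\omega),\,4\lambda Q/\varepsilon\big)$. The third query is the given one, with normalized first feature $Tc$. Its term has slope $T\Gamma(c)$ for $w_1>1/T$, and nonpositive slope for $w_1<-1/T$.

The fourth query has $n'$ documents. One is relevant and has normalized first feature $\alpha>0$. All its other features are zero. With $H=((n'-1)!)^2$, its term is
$$H\sum_{p=2}^{n'}\Big(1-\frac1p\Big)\big[1-(p-1)\alpha w_1\big]_+.$$
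Choose
$$\alpha=\frac{T\sigma}{H\sum_{p=2}^{n'}(p-1)^2/p}\le\frac{2T\sigma}{H}.$$
Since $T\sigma\le2^{O(n\log n)}$, some $n'=O(n)$ makes $n'\alpha\le\varepsilon$. The term is then linear, with slope $-T\sigma$, for all $w_1\le1/\varepsilon$.

**The comparison.** The part of the objective that depends on $w_1$ is convex and attains its minimum. It is strictly decreasing for $w_1<-1/T$. On the interval $(1/T,1/\varepsilon)$ its slope is
$$T(\Gamma(c)-\sigma)+2\lambda w_1.$$

If $\Gamma(c)>\sigma$, this slope is positive. Every minimizer then has $|w_1|\le1/T\le\varepsilon\omega$, which is case 1.

If $\Gamma(c)<\sigma$, the slope is at most $-T/(2Q)+2\lambda/\varepsilon<0$. Every minimizer then has $w_1\ge1/\varepsilon\ge\omega/\varepsilon$, which is case 2.

For the normalized objective, let $J=r!(n-r)!$. Replace $\Gamma$ by $\Gamma/J$, $Q$ by $QJ$, and $H$ by $(n'-1)!$. The argument is otherwise unchanged. ∎

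## E. Proof of Theorem 6

Given a table system of size $\nu$, perform Steps 1 and 2 of Appendix C. Write each block as $\xi^b=z^b-u^b$, with $z^b\in\mathrm{Perm}(A^b)$ and $u^b\in\mathrm{Perm}(\delta)$. Give each of these vectors its own window of $\ell_b$ consecutive positions in $[n]$, where $n=48\nu+4$. Number the windows from left to right.

Create one item for each coordinate of each vector. The value of that coordinate is the position of the item minus the offset of its window. Call a position *required* if it lies in a window and corresponds to an entry of the vector $A^b$ or $\delta$ assigned to that window. For every other position, create a filler item and fix it there by an equation.

The coordinate items must now occupy the required positions. Let $j(k)$ be the window number of coordinate item $k$, and require that $\sum_kj(k)\pi(k)$ take its maximum over such placements. By the rearrangement inequality, this holds exactly when every coordinate item lies in its own window. Finally, add the equations of Step 2.

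We now have $O(n)$ equations $\langle c_j,\pi\rangle=b_j$, with coefficients of magnitude $n^{O(1)}$. Some permutation satisfies them exactly when the chosen multisets admit a solution. Take an integer $B=n^{O(1)}$ exceeding every $|\langle c_j,\pi\rangle-b_j|$. The system is then equivalent to the single equation
$$\Big\langle\sum_jB^jc_j,\ \pi\Big\rangle=\sum_jB^jb_j,$$
whose coefficients have $O(n\log n)$ bits.

Thus at most $2^{2\nu}$ instances with $n=\Theta(\nu)$ decide the table system. Theorem 3 and the calculation in the proof of Theorem 2 give both lower bounds. ∎
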